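\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Exact Edge Identification from Random Projections:\\
The Quadratic Penalty Succeeds Where Total Variation Fails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The FTVCS algorithm of Xiao and Yang minimizes a quadratic penalty approximation of the isotropic total variation (TV) model, and its auxiliary variable marks a set of edge pixels. We ask when this set is exactly the edge set of the original image, given $m$ Gaussian projections of $N$ pixels. The TV model itself fails: for an image with one macroscopic sharp edge, it returns the wrong edge set with high probability for any $m\le N$, even without noise. In contrast, we prove that $0.49N$ noisy projections suffice for the penalty model. This holds for each image with $o(N/\log N)$ edge pixels, whatever their geometry, provided that the ratio of the smallest jump to the noise level grows faster than $\sqrt{\log N}$. The constant $0.49$ cannot be replaced by $0.42$. We also obtain a sharp deterministic criterion at each sampling ratio. For noiseless bar codes with $k$ jumps, success begins at the sharp sublinear threshold $m\sim(k^2/(12\pi))^{1/3}N^{2/3}\log N$.
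\end{abstract}

\noindent\textbf{Key words.} Total variation, quadratic penalty, compressive sensing, support recovery, phase transition

\noindent\textbf{AMS subject classifications.} 68U10, 94A12, 90C25, 60B20

\section{Introduction}

Edges carry much of the information in an image, and in tasks such as segmentation their location is the object of interest. Suppose that an $n\times n$ image $\bar u\in\R^N$, $N=n^2$, is observed through
\[
f=A\bar u+\omega\in\R^m,
\]
where $A$ has independent Gaussian entries of mean zero and variance $1/N$, and $\omega$ is noise. A standard reconstruction is given by the TV/L$^2$ model \cite{ROF}
\begin{equation}\label{tv}
\min_u\ \sum\nolimits_i\|D_iu\|+\frac\mu2\|Au-f\|^2 .
\end{equation}
Here $D_iu=(u_{i+e_1}-u_i,\ u_{i+e_2}-u_i)$, with $e_1=(1,0)$, $e_2=(0,1)$ and periodic boundary conditions. We call
\[
S=\{i:D_i\bar u\neq0\}
\]
the \emph{edge set} and put $s=|S|$. The other pixels are called \emph{flat}. This paper concerns the exact recovery of $S$.

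\subsection{The penalty model and its edge set}

Wang, Yang, Yin and Zhang \cite{WYYZ} approximated \eqref{tv} by
\begin{equation}\label{pen}
\min_{u,w}\ \sum\nolimits_i\Big(\|\vw_i\|+\frac\beta2\|\vw_i-D_iu\|^2\Big)+\frac\mu2\|Au-f\|^2 ,
\end{equation}
where $w$ collects the auxiliary variables $\vw_i\in\R^2$. Xiao and Yang \cite{XY} carried this approach over to random projections. Their algorithm FTVCS alternates exact minimization in $w$ with a linearized step of size $\tau$ in $u$. It converges to a solution $(w^*,u^*)$ of \eqref{pen} if $0<\tau<2/\|A\|^2$ and $A$ does not annihilate the constant images \cite[Theorem 2.1]{XY}. Their finite convergence and $q$-linear estimates are organized around the set
\[
E=\{i:\vw_i^*\ne0\}=\{i:\|D_iu^*\|>1/\beta\}.
\]
They regard the difference between \eqref{pen} and \eqref{tv} as an error, and propose a second algorithm, IADM, to remove it.

The set $E$ is what FTVCS declares to be the edges. Is it the true edge set, and how many projections are needed for this? Does passing to the exact model \eqref{tv} help?

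\subsection{Some existing results on support recovery}

Constrained TV minimization recovers an image from $s\,\mathrm{polylog}\,N$ suitable random measurements, exactly without noise and stably in norm with noise \cite{NW,CX}. These results do not determine the gradient support of a regularized solution. For the Lasso with Gaussian design, Wainwright \cite{Wain} found the sharp support recovery threshold $2s\log(N-s)$. For penalties $\|Du\|_1$ there is a deterministic identifiability criterion \cite{VPDF}, and exact support recovery is known to fail in basic denoising problems \cite{SRS,QJ}. In the continuum, De Castro, Duval and Petit \cite{DDP} recover shapes up to a small deformation under a nondegenerate source condition. Recently, Zhang \cite{Zhang} obtained pixelwise error bounds for anisotropic TV denoising.

The closest work is that of Huang, Sun, Xiong and Yao \cite{HSXY} and Cao, Sun and Yao \cite{CSY}. The latter call the scalar version of \eqref{pen} the Split LASSO. The idea that variable splitting can improve support recovery is due to these authors. Their consistency theorems assume an incoherence condition, whose constant must be less than one. As the coupling is relaxed, this constant tends to zero if and only if the null space of $A$ is contained in that of the active rows of $D$ \cite[Theorem 1]{HSXY}. That inclusion holds when $A$ has full column rank, but almost surely fails for Gaussian $A$ with $m<N$. Thus these theorems leave undecided whether the edges of an image can be identified from compressive data.

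\subsection{Contributions}

We first show that \eqref{tv} returns the wrong edge set throughout the compressive range, for any image with a macroscopic sharp edge. We then show that \eqref{pen}, with suitable parameters, returns exactly $S$ from $0.49N$ noisy projections. No incoherence, separation or smoothness assumption is made. So, for edge identification, the approximate model is the better one. Next, we characterize success at any fixed sampling ratio by one deterministic linear system. Finally, for bar codes we find the sharp threshold, including its constant. It has order $n^{4/3}\log n$, whereas the analogy with the Lasso would suggest $n\log n$.

The proofs use the primal--dual witness construction \cite{Wain}, the resolvent identities of Silverstein and Bai \cite{SB}, and the leave-one-out idea of El Karoui et al.\ \cite{EK}. The main tool is Lemma \ref{cavity}, a directional Gaussian approximation. It allows a singular Laplacian, nonlinear edge terms and a vanishing sampling ratio.

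\subsection{Notation and organization}

Let $D$ be the matrix obtained by stacking the $D_i$. We assume $S\neq\emptyset$ and define
\[
\Delta=\sum_{i\notin S}D_i^\top D_i,\qquad
b=\sum_{i\in S}D_i^\top\frac{D_i\bar u}{\|D_i\bar u\|},\qquad
J=\min_{i\in S}\|D_i\bar u\|,\qquad t=\frac\beta\mu .
\]
Thus $\Delta$ is the Laplacian of the graph in which each flat pixel $i$ is joined by \emph{bonds} to $i+e_1$ and $i+e_2$. We have $\|\Delta\|\le8$, and $D^\top D-\Delta\succeq0$ has rank at most $2s$. A pixel $(x,y)$ lies in column $x$ and row $y$. We write $\one_j$ and $\one_U$ for indicator vectors, $\cN(\cdot)$ for a null space, and $\Delta^+$ for the pseudoinverse. Unmarked norms are Euclidean or spectral.

The image, the noise and the parameters are deterministic and may depend on $n$. Noise independent of $A$ is covered by conditioning. All limits are as $n\to\infty$ unless stated otherwise. We write $a\lesssim a'$ for $a=O(a')$ and $a\sim a'$ for $a/a'\to1$, and $c,C$ denote positive constants. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one. An estimate holds \emph{with overwhelming probability} (w.o.p.) if, for each fixed $K$, it fails with probability $O(n^{-K})$, with constants allowed to depend on $K$.

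Section \ref{main} states the results, Section \ref{examples} evaluates them on examples, and Section \ref{conclusion} gives concluding remarks. The proofs are in the appendices.

\section{Main results}\label{main}

\subsection{Failure of TV/L$^2$}

We say that $\bar u$ has a \emph{sharp edge of size $\ell$}, where $6\ell<n$, if the following holds after a translation and possibly an exchange of the coordinates. There is a monotone function $\chi:\{0,\dots,\ell+1\}\to\mathbb Z$ with $\chi(0)=0$ and $|\chi(y+1)-\chi(y)|\le1$ such that, in the window $|x|\le3\ell$, $0\le y\le\ell+1$, the image takes one value for $x\le\chi(y)$ and a different value for $x>\chi(y)$. Nothing is assumed outside the window.

Every $C^1$ arc contains a monotone $1$-Lipschitz graph over one of the axes. Hence sampling a fixed piecewise constant picture with a $C^1$ boundary arc gives a sharp edge of size $\ell\ge cn$.

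\begin{theorem}\label{never}
Suppose that $\bar u$ has a sharp edge of size $\ell\to\infty$ and that $m\le\ell^2\log\ell$. For any $\mu>0$ and any $\omega$, including $\omega=0$, w.h.p.\ no solution $u^*$ of \eqref{tv} satisfies $\{i:D_iu^*\ne0\}=S$. If in addition $m=O(\ell^2)$ and $\dim\cN(\Delta)=o(\ell)$, then w.h.p.\ this holds for all $\mu>0$ simultaneously.
\end{theorem}

For $\ell\ge cn$ the theorem covers every $m\le N$. It applies to the limit of any solver for \eqref{tv}.

\subsection{The penalty model at a fixed sampling ratio}

We say that \eqref{pen} \emph{identifies the edges} if it has a unique solution, $E=S$, and the FTVCS iterates $w^k$ have support exactly $S$ for all large $k$, from any starting point and for any $0<\tau<2/\|A\|^2$. We say that it \emph{has a false edge} if $E\not\subset S$ for every solution.

\begin{assumption}\label{ass}
$m/N\to\delta\in(0,1)$, $\ t\to t_0\in[0,\infty)$, and $s+\beta^2\|\omega\|^2=o(N/\log N)$.
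\end{assumption}

The sampling ratio enters through the function
\begin{equation}\label{psi}
\psi(\kappa)=\frac1{4\pi^2}\int_{[0,2\pi]^2}\frac{\kappa\,da\,da'}{\kappa+4-2\cos a-2\cos a'}
=\frac{\kappa}{\operatorname{AGM}(\kappa,\kappa+8)},
\end{equation}
where AGM is the arithmetic--geometric mean. The second expression is the classical elliptic integral for the square lattice Green function, combined with Gauss's formula \cite{BB}. The function $\psi$ increases from $0$ to $1$, and $\psi(\kappa)\sim\kappa\log(1/\kappa)/(4\pi)$ as $\kappa\to0$.

\begin{theorem}\label{universal}
Let $\kappa_0=3\sqrt2-1$, so that $\psi(\kappa_0)=0.4893\ldots$. Under Assumption \ref{ass}, if
\[
\beta J\ge4\qquad\text{and}\qquad\delta>\psi(\kappa_0)+\kappa_0t_0,
\]
then w.h.p.\ \eqref{pen} identifies the edges.
\end{theorem}

For example, let $s=o(N/\log N)$ and let $\omega$ be white noise of standard deviation $\sigma$, with $J/(\sigma\sqrt{\log N})\to\infty$. Then $\beta=4/J$, a sufficiently large fixed ratio $\mu/\beta$, and $m=\lceil0.49N\rceil$ give exact identification.

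At other sampling ratios the answer depends on the image. Let $\kappa_\delta>0$ be the root of $\psi(\kappa)+t_0\kappa=\delta$, and define
\[
\Gamma(\bar u,\kappa)=\max_{i\notin S}\big\|D_i(\Delta+\kappa I)^{-1}b\big\| .
\]

\begin{theorem}\label{criterion}
Suppose that Assumption \ref{ass} holds and $\beta J\to\infty$. If $\limsup\Gamma(\bar u,\kappa_\delta)<1$, then w.h.p.\ \eqref{pen} identifies the edges. If $\liminf\Gamma(\bar u,\kappa_\delta)>1$, then w.h.p.\ it has a false edge.
\end{theorem}

Informally, the TV model keeps each flat region rigid, so the force $b$ exerted by an edge is spread over the whole region. The resulting margin at each pixel is too small to withstand the randomness of $A$. The penalty model absorbs this force in a layer of width about $\kappa_\delta^{-1/2}$, which leaves a margin of order one when $\Gamma$ stays below one.

\subsection{A sharp threshold for bar codes}

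Fix $k\ge2$. A \emph{bar code} is an image that depends only on $x$ and has $k$ jumps, at cyclic distance at least $cn$ from one another. Then $s=kn$. Put
\[
m_*=\Big(\frac{2k^2}{3\pi}\Big)^{1/3}n^{4/3}\log n .
\]

\begin{theorem}\label{bar}
Let $\bar u$ be a bar code, let $\omega=0$, and fix $\varepsilon>0$. For each $n$ choose $t>0$ and set $\mu=\beta/t$.
\begin{enumerate}
\item[(a)] If $(1+\varepsilon)m_*\le m=o(N)$ and $t=o(\log n)$, then w.h.p.\ \eqref{pen} identifies the edges for all sufficiently large $\beta$.
\item[(b)] If $k\le m\le(1-\varepsilon)m_*$ and $t$ is arbitrary, then w.h.p.\ \eqref{pen} has a false edge for all sufficiently large $\beta$.
\end{enumerate}
\end{theorem}

Here the required size of $\beta$ may depend on the instance. By Theorem \ref{never}, the TV/L$^2$ model still fails on the same images when $m=cN\log N$.

Theorem \ref{never} is proved in Appendix \ref{appA}, Theorems \ref{universal} and \ref{criterion} in Appendix \ref{appB}, and Theorem \ref{bar} in Appendix \ref{appC}.

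\section{Examples}\label{examples}

We evaluate the criterion of Theorem \ref{criterion} with $t_0=0$, so that $\delta=\psi(\kappa_\delta)$. Write $\bar h=-(\Delta+\kappa I)^{-1}b$.

\subsection{Five pixels that require a sampling ratio of 42\%}

Let $\bar u=0$ at $(0,0),(1,0),(0,1)$, let $\bar u=-n$ at $(-1,0),(0,-1)$, and let $\bar u=1$ elsewhere. The origin is flat, and its component in the bond graph consists of the first three pixels. We have $b\to\sqrt2$ at the origin and $b=-1-\sqrt2$ at the other two. Subtracting the equations for $\bar h$ at these pixels gives
\[
\Gamma(\bar u,\kappa)\ge\|D_{(0,0)}\bar h\|=\frac{4+\sqrt2}{\kappa+3}+o(1).
\]
Hence a false edge appears whenever $\delta<\psi(1+\sqrt2)=0.424\ldots$.

\subsection{Diagonal stripes}

Let $\bar u$ depend only on $x-y$, with stripes of width at least $cn$. On either side of a jump, number the diagonals $0,1,2,\dots$ away from it. Each pixel of diagonal $0$ has $|b|=2$ and a single bond. Later diagonals are joined by two bonds per pixel.

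Define $\rho\in(0,1)$ by $\kappa=2(1-\rho)^2/\rho$. Up to sign and exponentially small errors, the values $v_j$ of $\bar h$ on the diagonals satisfy
\[
v_j=\rho^{j-1}v_1\ \ (j\ge1),\qquad \kappa v_0+v_0-v_1=2,\qquad \kappa v_1+2(v_1-v_2)=v_0-v_1 .
\]
Thus $v_0-v_1=2/(\kappa+2-\rho)$ and $v_1-v_2=\rho(v_0-v_1)/2$. The largest gradient is on diagonal $1$, so
\[
\Gamma(\bar u,\kappa)^2\to\frac{4+\rho^2}{(\kappa+2-\rho)^2}.
\]
The limit is below one exactly when $(1-\rho)^2>\rho^3$, that is, when $\kappa>0.649\ldots$. Diagonal stripes therefore have the sharp sampling threshold $\delta=0.190\ldots$.

\subsection{Curved and oblique edges}

Suppose that a sharp edge has a row $100\le y\le\ell-100$ with either $\chi(y-1)<\chi(y)$ or $\chi(y-1)=\chi(y)>\chi(y+1)$. Then $j=(\chi(y),y)$ has a single bond and $|b_j|\ge\sqrt2$. We claim that $\Gamma(\bar u,\kappa)>1.2$ for $\kappa\le1/2400$.

Otherwise the equation at $j$ gives $\kappa|\bar h_j|>0.2$. There is a $50\times50$ block of flat pixels with $b=0$, all within $200$ bonds of $j$. On this block $\kappa\bar h$ has constant sign and modulus above $0.1$. Summing $\kappa\bar h=-\Delta\bar h$ over the block, which has $200$ boundary bonds, gives $250<240$, a contradiction. So identification fails for such edges at every sufficiently small fixed sampling ratio.

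\section{Concluding remarks}\label{conclusion}

The quadratic penalty behind FTVCS was introduced to make computation cheap. We have shown that it also provides exact edge identification from compressive data, which the TV/L$^2$ model lacks. The favorable regime has $\beta J$ large and $\beta/\mu$ small. This differs from the usual continuation, in which $\beta\to\infty$ with $\mu$ fixed.

Our results concern the support produced by each model, without subsequent thresholding. They hold for each fixed sequence of images, rather than for all images with one matrix $A$, and they use the forward-difference discretization. We have not determined the smallest ratio above which all images are identified; it lies between $0.424$ and $0.490$. The case of partial cosine transforms, used in the larger experiments of \cite{XY}, also remains open.

\appendix

\section{Proof of Theorem \ref{never}}\label{appA}

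We use two standard facts throughout the appendices. For $z>0$, each holds with probability at least $1-2e^{-z}$.
\begin{itemize}
\item[(G1)] The singular values of a $p\times q$ standard Gaussian matrix, $p\ge q$, lie within $\sqrt q+\sqrt{2z}$ of $\sqrt p$ \cite{DS}.
\item[(G2)] For a standard Gaussian vector $g$ and a fixed matrix $X$, we have $|g^\top Xg-\tr X|\le C(\sqrt z\|X\|_F+z\|X\|)$ \cite{RV}.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{never}]
\emph{Step 1: the two sides of the edge.} In the rows $0\le y\le\ell$ of the window, all pixels with $x<\chi(y)$ or $\chi(y)+2\le x<3\ell$ are flat. The pixel $(\chi(y)+1,y)$ is flat unless $\chi(y+1)>\chi(y)$. In that case $\chi$ is nondecreasing, and for $y\ge1$ the pixel $(\chi(y)+1,y-1)$ is flat. Therefore, within rows $1,\dots,\ell$, each side of the edge lies in a single component of the bond graph, of size at least $\ell^2$.

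Suppose that a solution $u^*$ has edge set $S$. Then $u^*\in T:=\cN(\Delta)$, so it is constant on each side, and the two values differ. Its normalized gradients along the edge in rows $1,\dots,\ell-1$ equal those of $\bar u$, up to one common sign. Put $r=\mu(Au^*-f)$ and $\eta=A^\top r$. Optimality gives $\eta=-\sum_iD_i^\top p_i$, where $p_i=D_iu^*/\|D_iu^*\|$ on $S$ and $\|p_i\|\le1$ elsewhere. Also $r\ne0$, since otherwise $u^*$ would minimize TV and be constant.

\emph{Step 2: sign constraints.} Let $2\le y\le\ell-1$. If $\chi(y-1)\le\chi(y)$, take $j=(\chi(y),y)$. Then $j,j-e_2\in S$ and $|b_j|\ge1$. The only flat pixel contributing to $\eta_j$ is $j-e_1$, and it contributes at most $1$ in modulus.

If $\chi(y-1)>\chi(y)$, take $j=(\chi(y)+1,y)$. Then $j-e_1,j-e_2\in S$. Each contributes at least $1/\sqrt2$ in modulus to $b_j$, with the same sign. The only flat pixel contributing to $\eta_j$ is $j$, and it contributes at most $\sqrt2$.

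In both cases the weak sign of $\eta_j$ is forced, and it is the same for all chosen pixels on one side of the edge. Hence there is a deterministic set $V$ of between $(\ell-2)/2$ and $\ell$ pixels on which $\eta$ does not take both strict signs. This set lies in one component $U$ with $|U|\ge\ell^2$.

\emph{Step 3: probability.} Let $P_T$ be the orthogonal projection onto $T$, which averages over components. The image $u^*$ minimizes \eqref{tv} over $T$, and all such minimizers have the same residual. Since $\bar u\in T$, this residual $r$ is a function of $AP_T$. Condition on $AP_T$, assume $r\neq0$, and put $\zeta=\|r\|/n$. Then $(I-P_T)A^\top r=\zeta(I-P_T)g$ for a standard Gaussian vector $g$. On $U$ we obtain
\[
\eta_j/\zeta=g_j+a,\qquad
|a|\le\frac{|\langle\one_U,g\rangle|}{|U|}+\frac{n\|A\one_U\|}{|U|}\le2+\frac{\sqrt m}{\ell}\quad\text{w.h.p.},
\]
where $a$ does not depend on $j$. The right side is at most $2+\sqrt{\log\ell}$. The maximum and minimum of $g$ over $V$ are $\pm(1+o(1))\sqrt{2\log\ell}$ w.h.p. So $\eta$ takes both signs on $V$, which proves the first assertion.

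For the second assertion, the residuals for all $\mu$ lie in $\operatorname{range}(AP_T)+\R\omega$, which has dimension $o(\ell)$. We may write $g=\Xi r/\|r\|$, where $\Xi$ is a standard Gaussian operator on this space. The bound on $a$ holds w.h.p.\ uniformly in $r$, and is now a constant $K$. For a fixed direction of $r$, except with probability $2e^{-c\ell}$, at least $c\ell$ coordinates of $g$ in $V$ exceed $K+1$ and at least $c\ell$ are below $-K-1$. By (G1), the rows of $\Xi$ indexed by $V$ have operator norm $O(\sqrt\ell)$ w.h.p. Thus a sufficiently small constant change of direction moves fewer than $c\ell$ of these coordinates by one or more. A union bound over a net of $e^{o(\ell)}$ directions finishes the proof.
\end{proof}

\section{Proof of Theorems \ref{universal} and \ref{criterion}}\label{appB}

Let $\Pi$ be the projection onto the unit disc. It is the gradient of the Huber function $\phi$, which equals $\|z\|^2/2$ on the disc and $\|z\|-1/2$ outside it. Eliminating $w$ from \eqref{pen}, substituting $h=\beta(u-\bar u)$ and multiplying by $\beta$ gives the convex $C^1$ objective
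\begin{equation}\label{reduced}
\sum_{i\notin S}\phi(D_ih)+\Phi(h)+\frac1{2t}\|Ah-\beta\omega\|^2,
\qquad \Phi(h)=\sum_{i\in S}\phi(\beta D_i\bar u+D_ih).
\end{equation}
The \emph{restricted problem} replaces the first sum by $h^\top\Delta h/2$. If $m\ge\dim\cN(\Delta)$, it is almost surely strongly convex. Its solution is characterized by
\begin{equation}\label{system}
\Delta h+\nabla\Phi(h)+A^\top r=0,\qquad t\,r=Ah-\beta\omega .
\end{equation}

\begin{lemma}\label{witness}
Let $h$ solve \eqref{system}, and put $\widehat\Gamma=\max_{i\notin S}\|D_ih\|$. If $\widehat\Gamma<1$ and $\|\beta D_i\bar u+D_ih\|>1$ for all $i\in S$, then \eqref{pen} identifies the edges. If $\widehat\Gamma>1$, it has a false edge.
\end{lemma}

\begin{proof}
If $\widehat\Gamma<1$, the two objectives agree near $h$, so $h$ is the unique minimizer of \eqref{reduced}. The strict inequalities give $E=S$. They also hold at the iterates $u^k$ for large $k$, and $\vw_i^{k+1}\ne0$ exactly when $\beta\|D_iu^k\|>1$. Conversely, any solution with $E\subset S$ satisfies \eqref{system}, which forces $\widehat\Gamma\le1$.
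\end{proof}

We study \eqref{system} in two cases at once. For the function $\Phi$ in \eqref{reduced}, set $H_1=D^\top D-\Delta$ and $\varrho=2s$. For the linear function $\Phi(h)=\langle b,h\rangle$, needed in Appendix \ref{appC}, set $H_1=0$ and $\varrho=0$. In both cases, integration along a segment gives
\begin{equation}\label{secant}
\nabla\Phi(h)-\nabla\Phi(h')=H(h-h')\quad\text{for some }\ 0\preceq H\preceq H_1,
\end{equation}
and $H_1$ has rank at most $\varrho$.

For $m>\dim\cN(\Delta)$, let $\kappa>0$ now denote the unique root of
\begin{equation}\label{root}
m=tN\kappa+\kappa\tr Q,\qquad Q=(\Delta+\kappa I)^{-1}.
\end{equation}
Since $\|\Delta\|\le8$, we have $\kappa\le8m/(N-m)$. Uniformly in $z>0$,
\begin{equation}\label{trace}
z\tr(\Delta+zI)^{-1}=N\psi(z)+O(n+s).
\end{equation}
Indeed, replacing $\Delta$ by $D^\top D$ changes the left side by at most $2s$. The result is a Riemann sum for \eqref{psi}, whose integrand is bounded by one and piecewise monotone in each variable.

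Define
\[
\eta=A^\top r,\qquad \xi=\eta-\kappa h,\qquad \zeta=\|r\|/n .
\]
Then \eqref{system} gives
\begin{equation}\label{hQ}
h=-Q(\nabla\Phi(h)+\xi).
\end{equation}
The matrix $\kappa Q$ is symmetric, with nonnegative entries and unit row sums. It is therefore non-expansive in $\ell_1$, $\ell_2$ and $\ell_\infty$. The next lemma says that, in any fixed direction, $\xi$ looks like white noise of level $\zeta$.

\begin{lemma}\label{cavity}
Suppose that $n/3\le m\le(1-c)N$, $m>\dim\cN(\Delta)$,
\[
(1+t)N\kappa\gtrsim\frac m{\log n},\qquad\text{and}\qquad
\theta:=m^{-1/3}+\Big(\frac{\varrho\log n}{m}\Big)^{1/2}\to0 .
\]
For each deterministic matrix $W$ with one or two orthonormal columns, there is a standard Gaussian vector $g$ such that w.o.p.
\[
\|W^\top\xi-\zeta g\|\le C\theta\big(\zeta\|g\|+\kappa\|W^\top h\|\big).
\]
The constants are uniform in $W$.
\end{lemma}

\begin{proof}
All estimates below hold w.o.p. Put $\gamma=1/(1+t)$ and $a=\gamma/(N\kappa)\lesssim(\log n)/m$. Then
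\begin{equation}\label{small}
a\sqrt m\log n\lesssim\theta,\qquad a(\varrho+\log n)\lesssim\theta^2 .
\end{equation}

\emph{Step 1: a block inverse.} For $X\succeq0$ with $X+A^\top A/t\succ0$, write
\[
\cM(X,A)=\begin{pmatrix}X&A^\top\\A&-tI\end{pmatrix},\qquad
\cM(X,A)^{-1}=\begin{pmatrix}R&B\\B^\top&-G\end{pmatrix}.
\]
Here $R=(X+A^\top A/t)^{-1}$ and $G=\lim_{z\downarrow0}(tI+A(X+zI)^{-1}A^\top)^{-1}$. Hence
\[
0\preceq G\preceq(tI+AA^\top/\|X\|)^{-1}.
\]
By (G1), every matrix of type $G$ below has norm $O(\gamma)$. The identities $XB=A^\top G$ and $AB=I-tG$ give
\begin{equation}\label{BXB}
B^\top XB=G-tG^2\preceq G .
\end{equation}
Finally, $\cM(X,A)^{-1}$ decreases in the semidefinite order as $X$ increases. This is because its derivative in a direction $\dot X\succeq0$ is $-\cM^{-1}\operatorname{diag}(\dot X,0)\cM^{-1}$.

\emph{Step 2: the trace of $G$.} Take $X=\Delta$ and put $\hat\kappa=\tr G/N$. Work in an eigenbasis of $\Delta$, with eigenvalues $\lambda_j$. The columns $A_j$ of $A$ remain independent Gaussians. Let $G^{(j)}$ be the matrix $G$ for the problem with coordinate $j$ deleted, and put $q_j=A_j^\top G^{(j)}A_j$. The Schur complement formula gives $R_{jj}=1/(\lambda_j+q_j)$. Since $BA=I-R\Delta$ and $AB=I-tG$ have the same trace,
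\[
m=tN\hat\kappa+\sum\nolimits_j\frac{q_j}{\lambda_j+q_j}.
\]
The matrix $G^{(j)}$ is independent of $A_j$, and $G-G^{(j)}$ has rank at most one. By (G2) and \eqref{small}, $|q_j-\hat\kappa|\lesssim\gamma\sqrt m(\log n)/N\lesssim\theta\kappa$ for all $j$. Comparison with \eqref{root} shows that the numbers $\hat\kappa,q_1,\dots,q_N$ cannot all be above $\kappa$, nor all below it. Thus $|\hat\kappa-\kappa|\lesssim\theta\kappa$.

\emph{Step 3: removing the directions $W$.} Put $Z=AW$ and $A'=A-ZW^\top$. These are independent. Let $(h',r')$ solve \eqref{system} with $(\Delta,A)$ replaced by $(\Delta+\kappa WW^\top,A')$. This problem is strongly convex, since a vector annihilated by $\Delta$, $W^\top$ and $A'$ is also annihilated by $A$. Its solution is independent of $Z$. Hence
\[
Z^\top r'=(\|r'\|/n)\,g
\]
for a standard Gaussian vector $g$.

Write $h_W=W^\top h$ and $\xi_W=W^\top\xi=Z^\top r-\kappa h_W$. Subtracting the two systems and using \eqref{secant} gives
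\[
\cM(\Delta+H+\kappa WW^\top,A')\begin{pmatrix}h-h'\\r-r'\end{pmatrix}
=-\begin{pmatrix}W\xi_W\\Zh_W\end{pmatrix}.
\]
Denote the blocks of the inverse by $R_H,B_H,-G_H$. Then
\begin{align}
r-r'&=-B_H^\top W\xi_W+G_HZh_W,\label{dr}\\
\xi_W&=Z^\top r'-Z^\top B_H^\top W\xi_W+(Z^\top G_HZ-\kappa I)h_W.\label{dxi}
\end{align}

\emph{Step 4: removing the dependence of $H$ on $Z$.} Use the subscripts $0$ and $1$ for the blocks with $H=0$ and $H=H_1$. These blocks are independent of $Z$, and Step 1 gives $G_0\preceq G_H\preceq G_1$. The matrix $G_0-G$ has rank at most four, and $G_1-G_0$ has rank at most $\varrho$. By Step 2, (G2) and \eqref{small},
\[
\|Z^\top G_0Z-\kappa I\|\lesssim\theta\kappa,\qquad
\|Z^\top(G_1-G_0)Z\|\lesssim\gamma(\varrho+\log n)/N\lesssim\theta^2\kappa .
\]
Therefore $\|Z^\top G_HZ-\kappa I\|\lesssim\theta\kappa$.

By \eqref{BXB}, $\|W^\top B_H\|^2\lesssim\gamma/\kappa$ for every $0\preceq H\preceq H_1$. Independence then gives $\|W^\top B_1Z\|^2\lesssim a\log n\lesssim\theta^2$. The monotonicity in Step 1 says that
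\[
\begin{pmatrix}R_H-R_1&B_H-B_1\\(B_H-B_1)^\top&G_1-G_H\end{pmatrix}\succeq0 .
\]
Also $W^\top R_HW\preceq I/\kappa$, because $R_H^{-1}\succeq\kappa WW^\top$. The Cauchy--Schwarz inequality yields
\[
\|W^\top(B_H-B_1)Z\|^2\le\kappa^{-1}\|Z^\top(G_1-G_0)Z\|\lesssim\theta^2 .
\]
Thus $\|Z^\top B_H^\top W\|\lesssim\theta$.

Finally, $\|G_HZ\|^2\le\|G_H\|\,\|Z^\top G_HZ\|\lesssim\gamma\kappa$. So \eqref{dr} gives
\[
\|r-r'\|/n\lesssim\sqrt a\,(\|\xi_W\|+\kappa\|h_W\|).
\]
Insert these bounds into \eqref{dxi} and use $\|g\|\lesssim\sqrt{\log n}$. We get
\[
\|\xi_W-\zeta g\|\lesssim\theta(\|\xi_W\|+\kappa\|h_W\|).
\]
Since $\|\xi_W\|\le\zeta\|g\|+\|\xi_W-\zeta g\|$ and $\theta\to0$, the lemma follows.
\end{proof}

\begin{lemma}\label{supnorm}
Under Assumption \ref{ass}, $\kappa\to\kappa_\delta$, and w.h.p.\ $\|h\|_\infty=O(1)$ and $\|\xi\|_\infty=o(1)$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{root} and \eqref{trace}. In particular Lemma \ref{cavity} applies. We have $\|\nabla\Phi\|_\infty\le4$ and $\|\nabla\Phi\|_1\le4s$. Testing \eqref{system} against $h$ gives
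\[
h^\top\Delta h+t\|r\|^2\le4s\|h\|_\infty+\beta\|\omega\|\,\|r\| .
\]
By (G1) and \eqref{system}, $\|r\|^2\lesssim\|A^\top r\|^2\lesssim s+h^\top\Delta h$. Hence
\[
\|r\|^2\lesssim s(1+\|h\|_\infty)+\beta^2\|\omega\|^2,
\]
so $\zeta^2\log n=o(1+\|h\|_\infty)$. Apply Lemma \ref{cavity} with $W=\one_j$ for every pixel $j$. This gives
\[
\|\xi\|_\infty\lesssim\zeta\sqrt{\log n}+\theta\|h\|_\infty=o(1+\|h\|_\infty).
\]
By \eqref{hQ}, $\kappa\|h\|_\infty\le4+\|\xi\|_\infty$. The remaining claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{universal}]
The hypothesis on $\delta$ says that $\kappa_\delta>\kappa_0$. Put $p_i=D_ih$ for $i\notin S$ and $p_i=\Pi(\beta D_i\bar u+D_ih)$ for $i\in S$. All these vectors have norm at most $M=\max(1,\widehat\Gamma)$, and
\begin{equation}\label{flux}
\sum\nolimits_jD_j^\top p_j+\kappa h=-\xi .
\end{equation}
Fix a flat pixel $i$, and let $z_0,z_1,z_2$ be the values of $\sum_{j\ne i}D_j^\top p_j$ at $i,i+e_1,i+e_2$. Then
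\[
|z_0|\le2M,\qquad |z_1|,|z_2|\le(1+\sqrt2)M .
\]
Applying $D_i$ to \eqref{flux} and using Lemma \ref{supnorm}, we get, uniformly in $i$,
\[
\begin{pmatrix}2+\kappa&1\\1&2+\kappa\end{pmatrix}p_i=-\begin{pmatrix}z_1-z_0\\z_2-z_0\end{pmatrix}+o(1).
\]
Diagonalizing the matrix gives
\[
\|p_i\|^2=\frac{(z_1+z_2-2z_0)^2}{2(\kappa+3)^2}+\frac{(z_1-z_2)^2}{2(\kappa+1)^2}+o(1).
\]
This convex function of $(z_0,z_1,z_2)$ is largest at a vertex of the box. Therefore $\widehat\Gamma^2\le q(\kappa)M^2+o(1)$, where
\[
q(\kappa)=\max\left\{\frac{2(3+\sqrt2)^2}{(\kappa+3)^2},\ \ \frac8{(\kappa+3)^2}+\frac{2(1+\sqrt2)^2}{(\kappa+1)^2}\right\}.
\]
At $\kappa_0$ the first entry equals one and the second is less than $0.86$. Both are strictly decreasing, so $q(\kappa_\delta)<1$. It follows that $\widehat\Gamma<1$ for large $n$.

Now all $\|p_j\|\le1$, so \eqref{flux} gives $\kappa\|h\|_\infty\le2+\sqrt2+o(1)$. For every pixel,
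\[
\|D_ih\|\le2\sqrt2\,\|h\|_\infty\le(4+4\sqrt2)/\kappa_0+o(1)<3 .
\]
Since $\beta J\ge4$, Lemma \ref{witness} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{criterion}]
By Lemma \ref{supnorm} and $\beta J\to\infty$, we have $\|\beta D_i\bar u+D_ih\|\to\infty$ uniformly on $S$, and $\|\nabla\Phi(h)-b\|_\infty\to0$. Hence \eqref{hQ} gives $\|h+Qb\|_\infty\to0$. By the resolvent identity, replacing $\kappa$ by $\kappa_\delta$ changes $Qb$ by at most $4|\kappa-\kappa_\delta|/(\kappa\kappa_\delta)$ in $\ell_\infty$. Thus $\widehat\Gamma=\Gamma(\bar u,\kappa_\delta)+o(1)$ w.h.p., and Lemma \ref{witness} gives both assertions.
\end{proof}

\section{Proof of Theorem \ref{bar}}\label{appC}

Fix $n,A,t$ and let $\beta\to\infty$. The solution of \eqref{system} stays bounded, because $\nabla\Phi$ is bounded and $\Delta+A^\top A/t\succ0$. It therefore converges to the solution of
\begin{equation}\label{linear}
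\Delta h+b+\eta=0,\qquad \eta=A^\top r,\qquad t\,r=Ah .
\end{equation}
From now on $h,r,\eta,\xi,\zeta,\widehat\Gamma$ refer to \eqref{linear}, and $\kappa$ is the root of \eqref{root}. By Lemma \ref{witness}, it suffices to prove that w.h.p.\ $\widehat\Gamma<1$ in case (a) and $\widehat\Gamma>1$ in case (b). Note that $r\ne0$, because $\Delta\bar u=0$ and $\langle b,\bar u\rangle>0$.

The bond graph has $k$ components, one for each bar. Number the columns of a bar $1,\dots,\nu$, where $\nu\ge cn$. Consecutive columns are joined by horizontal bonds. Columns $1,\dots,\nu-1$ contain vertical bonds, but column $\nu$, which lies in $S$, contains none. The vector $b$ equals $\pm1$ on columns $1$ and $\nu$, and vanishes between them.

A bond between columns $x$ and $x+1$ has \emph{depth} $d=\min(x,\nu-x)$. The \emph{vector} of a bond $\{j,j'\}$ is $\one_j-\one_{j'}$. Let $P$ average over each column, and put $P^\perp=I-P$. Then $P$ commutes with $\Delta$ and $Pb=b$. With $\bar h=-Qb$, equation \eqref{hQ} becomes
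\begin{equation}\label{split}
Ph=\bar h-QP\xi,\qquad P^\perp h=-QP^\perp\xi,\qquad P\eta=\kappa\bar h+(I-\kappa Q)P\xi .
\end{equation}

\begin{lemma}\label{profile}
Define $\alpha>0$ by $\kappa=2\cosh\alpha-2$. Across a horizontal bond of depth $d$, the vector $\bar h$ changes by at most $e^{-\alpha d}+e^{-\alpha\nu/2}$. If $1/n\le\kappa=o(1)$, then $\|\bar h\|_\infty^2\sim1/\kappa$ and $\|\bar h\|^2\sim s\kappa^{-3/2}$. If $\kappa<1/n$, then $\|\bar h\|^2\gtrsim n^{3/2}\|\bar h\|_\infty^2$.
\end{lemma}

\begin{proof}
On a bar, $\bar h(x,y)=\pm z(x)\pm z(\nu+1-x)$, where
\[
z(x)=\frac{\cosh(\alpha(\nu+\frac12-x))}{2\sinh(\alpha/2)\sinh(\alpha\nu)},\qquad
z(x)-z(x+1)=\frac{\sinh(\alpha(\nu-x))}{\sinh(\alpha\nu)}\le e^{-\alpha x}.
\]
This proves the first claim. If $1/n\le\kappa=o(1)$, then $\alpha\sim\sqrt\kappa$ and $\alpha\nu\to\infty$. Each row then has $2k$ asymptotically disjoint exponential layers, of height $(1+o(1))/\alpha$ and squared norm $(1+o(1))/(2\alpha^3)$. This gives the second claim.

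If $\kappa<1/n$, the second differences of $\bar h$ inside a bar are at most $\|\bar h\|_\infty/n$. On $\lfloor\sqrt n/2\rfloor$ consecutive columns starting at a maximum of $|\bar h|$, it is thus within $\|\bar h\|_\infty/8$ of an affine function with the same initial value. The root mean square of an affine sequence is at least half the modulus of its initial value. Summing over the $n$ rows gives the last claim.
\end{proof}

\begin{lemma}\label{green}
We have $\tr\Delta^+\lesssim N\log n$, and $\|QP^\perp\one_j\|^2\lesssim1/\kappa$ for every pixel $j$. If $v$ is the vector of a bond, then
\[
\|QP^\perp v\|^2\le
\begin{cases}C\log n&\text{for a vertical bond},\\
\min\{d,\ C\kappa^{-1/2}\}&\text{for a horizontal bond of depth }d.\end{cases}
\]
\end{lemma}

\begin{proof}
Take the Fourier transform in $y$. On a bar, at frequency $l=1,\dots,n-1$, the matrix $\Delta+\kappa I$ becomes $K=L+\operatorname{diag}(V)$. Here $L$ is the Laplacian of the path $\{1,\dots,\nu\}$, and
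\[
V_x=\kappa+\lambda\ \ (x<\nu),\qquad V_\nu=\kappa,\qquad\lambda=4\sin^2(\pi l/n).
\]
The inequality $z_\nu^2\le2z_{\nu-1}^2+2(z_\nu-z_{\nu-1})^2$ shows that $K\succeq c(L+(\kappa+\lambda)I)$. Also $z_x^2\le\|z\|^2/\nu+2\|z\|(z^\top Lz)^{1/2}$ and $1/\nu\lesssim\sqrt\lambda$. It follows that
\[
(K^{-1})_{xx}\lesssim(\kappa+\lambda)^{-1/2},\qquad
\|K^{-1}\one_x\|^2\lesssim(\kappa+\lambda)^{-3/2}.
\]
For $v_0=\one_x-\one_{x+1}$ we have $K\succeq v_0v_0^\top$. So $v_0^\top K^{-1}v_0\le1$ and $\|K^{-1}v_0\|^2\lesssim(\kappa+\lambda)^{-1}$.

By Parseval's identity, the squared norms in the lemma are $1/n$ times sums of these quantities over $l$, with an extra factor $\lambda$ for a vertical bond. Since $\lambda$ is comparable to $\min(l,n-l)^2/n^2$, we obtain the bounds $C/\kappa$, $C\log n$ and $C\kappa^{-1/2}$. Summing the diagonal bound at $\kappa=0$ and adding $\tr L^+=O(n^2)$ for the zero frequency gives the bound on $\tr\Delta^+$.

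It remains to show that $z=K^{-1}v_0$ satisfies $\|z\|^2\le d$. We have $(K-v_0v_0^\top)z=\iota v_0$, where $\iota=1-v_0^\top z\ge0$. The matrix on the left splits into two paths. Hence $z\ge0$ on $\{1,\dots,x\}$, $z\le0$ on the rest, and $|z|$ decreases away from the bond. Summing the equations on each path gives
\[
\sum_{j\le x}V_jz_j=\iota=\sum_{j>x}V_j|z_j| .
\]
Put $a=z_x$, $a'=|z_{x+1}|$, $\Sigma=\sum_{j\le x}z_j$ and $\Sigma'=\sum_{j>x}|z_j|$. Then $a+a'\le1$ and $\Sigma\le\Sigma'$, so
\[
\|z\|^2\le a\Sigma+a'\Sigma'\le\Sigma'\le\nu-x .
\]
This suffices if $x=\nu-1$. If $x\le\nu-2$, then $|z_\nu|\le\Sigma'/2$, and the summed equations give $\Sigma'\le2\Sigma$. As $\Sigma\le xa$, we also get $\|z\|^2\le xa(a+2a')\le x$.
\end{proof}

By \eqref{root} and Lemma \ref{green}, $m\le k+CN\kappa(t+\log n)$. So Lemma \ref{cavity} applies whenever $n/3\le m=o(N)$, with $\theta=m^{-1/3}$, for any $t$.

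\begin{lemma}\label{levels}
If $n/3\le m=o(N)$, then w.o.p.
\begin{equation}\label{perp}
\|P^\perp h\|_\infty\lesssim\zeta\sqrt{(\log n)/\kappa}.
\end{equation}
If also $m\ge n\log n$, put $\Lambda=\log(N/m)/(4\pi)$. Then w.h.p.
\begin{equation}\label{three}
\kappa\sim\frac{m}{N(t+\Lambda)},\qquad
\|P\xi\|_\infty=o(\zeta+\kappa\|\bar h\|_\infty),\qquad
m\zeta^2\sim\kappa^2\|\bar h\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $v$ be deterministic with $\|v\|_1\le2$. Apply Lemma \ref{cavity} in the direction $QP^\perp v$. Using \eqref{split} and $\|\kappa Qv\|_1\le2$, we get w.o.p.
\begin{equation}\label{direction}
|\langle v,P^\perp h\rangle|\le(1+C\theta)\,\zeta\,\|QP^\perp v\|\,|g_v|+C\theta\|P^\perp h\|_\infty,
\end{equation}
where $g_v$ is standard Gaussian. Taking $v=\one_j$ for all $j$ and using Lemma \ref{green} proves \eqref{perp}.

Now let $m\ge n\log n$, and note that $\Lambda\to\infty$. For fixed $a>0$ and $z=am/(N(t+\Lambda))$, we have $\log(1/z)=4\pi\Lambda+o(t+\Lambda)$. By \eqref{trace}, the right side of \eqref{root} evaluated at $z$ is $(a+o(1))m$. This proves the first relation in \eqref{three}.

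Next apply Lemma \ref{cavity} to the normalized indicator of each column $x$. We obtain
\[
|(P\xi)(x)|\le2\zeta|g_x|/\sqrt n+C\theta\kappa|(Ph)(x)| .
\]
W.h.p.\ $\max_x|g_x|\lesssim\sqrt{\log n}$, and $\sum_xg_x^2=o(m)$ by Markov's inequality. Substituting $Ph$ from \eqref{split} gives the second relation in \eqref{three}, and also
\[
\|P\xi\|=o(\sqrt m\,\zeta+\kappa\|\bar h\|).
\]
Again by \eqref{split}, both $\|P\eta\|$ and $\kappa\|Ph\|$ equal $\kappa\|\bar h\|+o(\sqrt m\,\zeta+\kappa\|\bar h\|)$. So the last relation in \eqref{three} follows once we show
\begin{equation}\label{sandwich}
\|P\eta\|\le(1+o(1))\sqrt m\,\zeta,\qquad
(1-o(1))\,m\zeta^2\le\kappa\|Ph\|\,\|P\eta\| .
\end{equation}
The first inequality follows from (G1), since $P$ has rank $n=o(m)$. For the second, \eqref{linear} gives $P^\perp h=-P^\perp\Delta^+A^\top r$, and hence
\[
r^\top(tI+AP^\perp\Delta^+A^\top)r=\langle P\eta,Ph\rangle .
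\]
Let $X=P^\perp(\Delta+(m/N)I)^{-1}\preceq P^\perp\Delta^+$. We have $\|X\|\le N/m$, and $\tr X\sim N\Lambda$ by \eqref{trace}. Thus $\|X\|_F^2\lesssim N^2\Lambda/m$. Applying (G2) with $z=Cm$ on a $1/4$-net of the unit sphere of $\R^m$ gives, w.h.p.,
\[
\|AXA^\top-(\tr X/N)I\|\lesssim(\sqrt m\|X\|_F+m\|X\|)/N\lesssim\sqrt\Lambda+1 .
\]
Therefore $(1-o(1))(t+\Lambda)N\zeta^2\le\langle P\eta,Ph\rangle$. With the formula for $\kappa$, this proves \eqref{sandwich}.
\end{proof}

When $n\log n\le m=o(N)$ and $\kappa\ge1/n$, Lemmas \ref{profile} and \ref{levels} give $\zeta^2\sim s\sqrt\kappa/m$. Consequently
\begin{equation}\label{ratio}
\frac{\kappa}{2\zeta^2\log n}\sim\frac{m\sqrt\kappa}{2s\log n}
\sim\Big(\frac m{m_*}\Big)^{3/2}\Big(\frac{\log n}{6\pi(t+\Lambda)}\Big)^{1/2}.
\end{equation}
Note that $\Lambda$ decreases with $m$, and $6\pi\Lambda\sim\log n$ at $m=m_*$.

\begin{proof}[Proof of Theorem \ref{bar}(a)]
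Here $n^{-2/3}\lesssim\kappa=o(1)$ and $\theta\lesssim n^{-4/9}$. By \eqref{ratio}, there is a constant $c_0\in(0,1/3)$ such that w.h.p.
\[
\zeta\sqrt{2\log n}\le(1-3c_0)\sqrt\kappa .
\]
By \eqref{perp}, the last term in \eqref{direction} is $O(n^{-1/9}\zeta\sqrt{\log n})=o(\zeta)$.

A union bound shows that w.h.p.\ $|g_v|\le(1+o(1))\sqrt{2\log n}$ for the $2kn$ horizontal bonds of depth one, and $|g_v|\le(2+o(1))\sqrt{\log n}$ for all bonds. Since $\sqrt{2d}\le d$ for $d\ge2$, Lemma \ref{green} and \eqref{direction} give
\[
|\langle v,P^\perp h\rangle|\le\min\{(1-2c_0)d\sqrt\kappa,\ C\kappa^{1/4}\}
\]
for every horizontal bond of depth $d$. For a vertical bond they give
\begin{equation}\label{vertical}
\langle v,h\rangle^2=\langle v,P^\perp h\rangle^2\lesssim\zeta^2\log^2n\lesssim\frac{s\sqrt\kappa\log^2n}{m}=o(\sqrt\kappa).
\end{equation}

Put $z=Ph-\bar h$. By \eqref{three}, $\|P\xi\|_\infty=o(\sqrt\kappa)$. So \eqref{split} gives $\|z\|_\infty=o(\kappa^{-1/2})$ and $\|\Delta z\|_\infty=o(\sqrt\kappa)$. Summing $\Delta z$ from the nearer end of the bar shows that $z$ changes by $o(d\sqrt\kappa)$ across a bond of depth $d$. Comparing this change with its average over $\lceil\kappa^{-1/2}\rceil$ consecutive bonds shows that it is also $O(\sqrt\kappa\|z\|_\infty+\kappa^{-1/2}\|\Delta z\|_\infty)=o(1)$.

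Together with Lemma \ref{profile}, these bounds give, uniformly over horizontal bonds,
\[
|\langle v,h\rangle|\le e^{-\alpha d}+e^{-\alpha\nu/2}+\min\{(1-c_0)d\sqrt\kappa,\ o(1)\}.
\]
Here $\alpha\sim\sqrt\kappa$ and $e^{-\alpha\nu/2}=o(\sqrt\kappa)$. If $\alpha d\le c_0$, use $e^{-\alpha d}\le1-(1-c_0/2)\alpha d$ and the first entry of the minimum. Otherwise use $e^{-\alpha d}\le e^{-c_0}$ and the second entry. In both cases $|\langle v,h\rangle|\le1-c\sqrt\kappa$. With \eqref{vertical}, we conclude that
\[
\widehat\Gamma^2\le1-c\sqrt\kappa+o(\sqrt\kappa)<1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{bar}(b)]
Let $U$ be the last column of one bar. Each $j\in U$ has a single bond, so \eqref{linear} reads
\[
h_j-h_{j-e_1}+b_j+\eta_j=0,
\]
where $b_j=\pm1$ is constant on $U$. If $\widehat\Gamma\le1$, then $b_j\eta_j\le0$ on all of $U$. It therefore suffices to show that w.h.p.\ $\eta$ takes both strict signs on $U$. By passing to subsequences, we may treat the ranges below separately.

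Suppose first that $m<n/3$. If $\eta$ has one weak sign on $U$, then the $n$ columns of $A$ indexed by $U$ lie in a closed half-space through the origin of $\R^m$, since $r\neq0$. By Wendel's theorem \cite{Wendel}, this has probability $2^{1-n}\sum_{j<m}\binom{n-1}{j}\to0$.

Now let $m\ge n/3$. We claim that the mean $\bar\eta$ of $\eta$ over $U$ satisfies, w.h.p.,
\begin{equation}\label{mean}
|\bar\eta|\le a\zeta,\qquad a=(1-c_1)\sqrt{2\log n},
\end{equation}
for a constant $c_1\in(0,1)$. If $m\le n\log n$, then
\[
|\bar\eta|\le\|A\one_U\|\,\zeta=(1+o(1))\zeta\sqrt{m/n},
\]
which is enough. If $m>n\log n$, then \eqref{split} and \eqref{three} give
\[
|\bar\eta|\le(1+o(1))\kappa\|\bar h\|_\infty+o(\zeta).
\]
For $\kappa\ge1/n$, the claim follows from $\kappa\|\bar h\|_\infty\sim\sqrt\kappa$ and \eqref{ratio}. For $\kappa<1/n$, Lemma \ref{profile} and \eqref{three} give $\kappa^2\|\bar h\|_\infty^2/\zeta^2\lesssim mn^{-3/2}\to0$. This proves \eqref{mean}.

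For $j\in U$, put $Y_j=(\eta_j-\bar\eta)/\zeta=\langle P^\perp\one_j,\eta\rangle/\zeta$. For distinct $j,j'\in U$, apply Lemma \ref{cavity} to an orthonormal basis $W$ of the span of $P^\perp\one_j$ and $P^\perp\one_{j'}$. The Gram matrix of these two vectors is $I+O(1/n)$. By \eqref{perp}, w.o.p.
\[
\|W^\top\eta/\zeta-g\|\lesssim(\theta+\sqrt\kappa)\sqrt{\log n}.
\]
Here $\theta\lesssim n^{-1/3}$ and $\kappa\lesssim m/N\lesssim n^{-2/3}\log n$. Thus, uniformly in $j,j'$, the pair $(Y_j,Y_{j'})$ is w.o.p.\ within $n^{-1/5}$ of a pair of independent standard Gaussians.

Let $p$ be the probability that a standard Gaussian exceeds $a$. Then $np\to\infty$. Since $an^{-1/5}\to0$,
\[
\mathbb P(Y_j>a)\sim p,\qquad \mathbb P(Y_j>a,\ Y_{j'}>a)\sim p^2 .
\]
By Chebyshev's inequality, w.h.p.\ some $Y_j$ exceeds $a$. In the same way, some $Y_j$ is below $-a$. In view of \eqref{mean}, $\eta$ takes both strict signs on $U$.
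\end{proof}

\begin{thebibliography}{99}

\bibitem{BB} J. M. Borwein and P. B. Borwein, \emph{Pi and the AGM}, Wiley, New York, 1987.

\bibitem{CX} J.-F. Cai and W. Xu, \emph{Guarantees of total variation minimization for signal recovery}, Inf. Inference, 4 (2015), 328--353.

\bibitem{CSY} Y. Cao, X. Sun, and Y. Yao, \emph{Controlling the false discovery rate in transformational sparsity: Split Knockoffs}, arXiv:2103.16159.

\bibitem{DS} K. R. Davidson and S. J. Szarek, \emph{Local operator theory, random matrices and Banach spaces}, in Handbook of the Geometry of Banach Spaces, Vol.~I, North-Holland, 2001, 317--366.

\bibitem{DDP} Y. De Castro, V. Duval, and R. Petit, \emph{Exact recovery of the support of piecewise constant images via total variation regularization}, Inverse Problems, 40 (2024); arXiv:2307.03709.

\bibitem{EK} N. El Karoui, D. Bean, P. J. Bickel, C. Lim, and B. Yu, \emph{On robust regression with high-dimensional predictors}, Proc. Natl. Acad. Sci. USA, 110 (2013), 14557--14562.

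\bibitem{HSXY} C. Huang, X. Sun, J. Xiong, and Y. Yao, \emph{Boosting with structural sparsity: A differential inclusion approach}, Appl. Comput. Harmon. Anal., 48 (2020), 1--45; arXiv:1704.04833.

\bibitem{NW} D. Needell and R. Ward, \emph{Stable image reconstruction using total variation minimization}, SIAM J. Imaging Sci., 6 (2013), 1035--1058.

\bibitem{QJ} J. Qian and J. Jia, \emph{On pattern recovery of the fused Lasso}, arXiv:1211.5194.

\bibitem{RV} M. Rudelson and R. Vershynin, \emph{Hanson--Wright inequality and sub-gaussian concentration}, Electron. Commun. Probab., 18 (2013), no.~82.

\bibitem{ROF} L. Rudin, S. Osher, and E. Fatemi, \emph{Nonlinear total variation based noise removal algorithms}, Phys. D, 60 (1992), 259--268.

\bibitem{SRS} J. Sharpnack, A. Rinaldo, and A. Singh, \emph{Sparsistency of the edge lasso over graphs}, in Proc. AISTATS, 2012.

\bibitem{SB} J. W. Silverstein and Z. D. Bai, \emph{On the empirical distribution of eigenvalues of a class of large dimensional random matrices}, J. Multivariate Anal., 54 (1995), 175--192.

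\bibitem{VPDF} S. Vaiter, G. Peyr\'e, C. Dossal, and J. Fadili, \emph{Robust sparse analysis regularization}, IEEE Trans. Inform. Theory, 59 (2013), 2001--2016.

\bibitem{Wain} M. J. Wainwright, \emph{Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)}, IEEE Trans. Inform. Theory, 55 (2009), 2183--2202.

\bibitem{WYYZ} Y. Wang, J. Yang, W. Yin, and Y. Zhang, \emph{A new alternating minimization algorithm for total variation image reconstruction}, SIAM J. Imaging Sci., 1 (2008), 248--272.

\bibitem{Wendel} J. G. Wendel, \emph{A problem in geometric probability}, Math. Scand., 11 (1962), 109--111.

\bibitem{XY} Y. Xiao and J. Yang, \emph{A fast algorithm for total variation image reconstruction from random projections}, arXiv:1001.1774, 2010.

\bibitem{Zhang} T. Zhang, \emph{Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising}, arXiv:2611.40270, 2026.

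\end{thebibliography}
\end{document}
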